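# Changing Curvature Provably Limits Correlated Noise for Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated noise helps private gradient descent because later steps subtract the noise of earlier ones. In the meantime, however, the gradient steps have moved that noise. We determine how much cancellation survives when the Hessian changes along the trajectory, measuring the squared distance between the private and non-private iterates. For i.i.d. quadratic losses, the best error is polylogarithmic in the condition number $\kappa$. We show that it grows like $\sqrt\kappa$ when the losses arrive in an arbitrary fixed order. It grows like $\kappa$ when they are chosen adaptively, and also for a single non-quadratic loss. Both leading constants are sharp. For adaptive streams, we give an exact formula for the worst-case error of every admissible Toeplitz correlation, and we reduce the minimax design to $\nu$-DP-FTRL noise plus independent noise. Finally, at small learning rates, the factor $\kappa$ is unavoidable for any algorithm that evaluates its gradients at differentially private points.

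## 1 Introduction

DP-FTRL adds temporally correlated Gaussian noise to the gradients. It was designed for settings where the data cannot be sampled or shuffled (Kairouz et al., 2021; Denisov et al., 2022). Choquette-Choo et al. (2024) proved that it beats independent noise. For mean estimation and linear regression, their $\nu$-DP-FTRL reduces the dependence of the stationary error on the learning rate from $\eta$ to $\eta^2$, up to logarithms.

In their analysis the data are i.i.d., so on average each step applies the same symmetric contraction to the old noise. The noise shrinks but keeps its direction, and the algorithm knows what to subtract. Hessians that do not commute can also *rotate* the noise.

**How much cancellation survives** when the curvature changes, and **which correlation is then optimal**? We answer both questions with matching upper and lower bounds.

### 1.1 Problem Setup and Background

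Let $f_0,f_1,\ldots$ be $\mu$-strongly convex and $L$-smooth losses on $\mathbb R^d$, with $\kappa=L/\mu>1$. Fix $0<\eta\le1/L$. From a common starting point, run

$$
\theta_{t+1}=\theta_t-\eta\nabla f_t(\theta_t)+\sigma\gamma(\beta)\sum_{k=0}^t\beta_kw_{t-k},
\qquad
\bar\theta_{t+1}=\bar\theta_t-\eta\nabla f_t(\bar\theta_t). \tag{1}
$$

The $w_t$ are independent standard Gaussian vectors, and $\sigma^2=\eta^2G^2/(2\rho)$ for a clip norm $G$ and a privacy level $\rho$.

Write $B(z)=\sum_k\beta_kz^k$. The real sequence $\beta$ is *admissible* if $B$ and $1/B$ have square-summable Taylor coefficients. Throughout, $\int$ denotes the average over the unit circle $z=e^{i\omega}$. The noise spectrum and the squared sensitivity are

$$S=|B|^2,\qquad \gamma^2(\beta)=\textstyle\int 1/S .$$

By spectral factorization, every even, positive, continuous $S$ comes from an admissible $\beta$.

Suppose $f_t$ is a $G$-Lipschitz data term plus a public regularizer. Then (1) is DP-FTRL with inactive clipping. It is $\rho$-zCDP with respect to zeroing out one data term, even on adaptive streams (Denisov et al., 2022). Without the Lipschitz assumption, (1) is the Noisy-FTRL recursion of Choquette-Choo et al. (2024).

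Their $\nu$-DP-FTRL coefficients $\beta^\nu$ have $B(z)=\sqrt{1-(1-\nu)z}$ and squared sensitivity

$$\Gamma_\nu=\int\frac1{|1-(1-\nu)z|}=\sum_{k\ge0}\binom{2k}{k}^2\frac{(1-\nu)^{2k}}{16^k}=\frac1\pi\log\frac1\nu+O(1).$$

This quantity is at least $1$ and decreases in $\nu$.

We measure the effect of the noise per coordinate and in the worst direction:

$$
\mathcal E(\beta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{\mathbb E\|\theta_t-\bar\theta_t\|^2}{\sigma^2d},
\qquad
\mathcal W(\beta)=\limsup_{t\to\infty}\max_{\|v\|=1}\frac{\mathbb E\langle v,\theta_t-\bar\theta_t\rangle^2}{\sigma^2}.
$$

Thus $\mathcal E\le\mathcal W$. A subscript denotes the supremum over all dimensions and over one of four classes of streams:

- **iid:** quadratic losses with i.i.d. Hessians.
- **ord:** any sequence of quadratic losses fixed in advance.
- **fix:** one loss, not necessarily quadratic, repeated forever.
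- **ad:** any losses, where $f_t$ may depend on $\theta_0,\ldots,\theta_t$.

### 1.2 Motivation

**Data order:** The separation of Choquette-Choo et al. (2024) assumes the random order that DP-FTRL was designed to do without. Gu et al. (2025) tune the correlation to the curvature, and Gupta and Viswanadha (2026) add momentum to that calculation. Their exact formulas assume a constant Hessian.

**Non-quadratic losses:** For general strongly convex objectives, Choquette-Choo et al. (2024, Thms. 3.1 and E.1) bound the distance to the minimizer by a convex program, which they evaluate numerically. They give no closed form or lower bound. Koloskova et al. (2023) and Gu et al. (2025) bound function values or gradient norms for a fixed objective. We will see that the function value can hide a large displacement of the parameters.

**Our approach:** Set

$$c=1-\frac{\eta(L+\mu)}2,\qquad r=\frac{\eta(L-\mu)}2 .$$

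A gradient step can send an error $e$ to exactly the points of the ball with center $ce$ and radius $r\|e\|$. One quadratic identity for this ball gives both our upper bounds and the worst adaptive stream.

Quadratic constraints of this kind are standard in optimization (Lessard et al., 2016). Their tightness against time-varying perturbations is a theme of robust control (Megretski and Treil, 1993; Petersen et al., 2000). Here we solve the resulting problem explicitly and then optimize the noise under the privacy constraint.

### 1.3 Our Contributions

| Streams | Smallest error over all $\beta$ | Damping $\nu$ of a near-optimal noise |
|---|---|---|
| iid (baseline) | $\Theta\big(\log^2\frac2{\eta\mu}\big)$ | $\eta\mu$ |
| ord | $\Theta\big(\sqrt\kappa+\log^2\frac2{\eta\mu}\big)$ | about $\eta\sqrt{\mu L}$ |
| fix, ad | $\Theta\big(\kappa\log^2\frac2{\eta L}\big)$ | $\eta(L+\mu)/2$ |

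*Table 1: The minimax value of $\mathcal E$. Independent noise has error $1/(\eta\mu(2-\eta\mu))$ in every row.*

**The price of not shuffling:** We determine the optimal error for arbitrary data order and give an explicit noise that attains it asymptotically (§2.2).

**An exact solution for adaptive streams:** We compute the worst-case error of every $\beta$ and reduce the design problem to two parameters (§3.1).

**Matching lower bounds beyond quadratics:** The minimax error on one fixed function is at least half of the adaptive one (§3.2). At small learning rates, changing the optimizer or the noise distribution can save only logarithmic factors (§3.3).

## 2 Analysis for Quadratic Objectives

### 2.1 Conceptual Overview: How Gradient Steps Move the Noise

Let $e_t=(\theta_t-\bar\theta_t)/(\sigma\gamma(\beta))$ and $n_t=\sum_{k\le t}\beta_kw_{t-k}$. For quadratic losses with Hessians $H_t$, we have $e_{t+1}=Q_te_t+n_t$, where $Q_t=I-\eta H_t$.

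Fix $t$ and a unit vector $v_0$. Define $v_{k+1}=Q_{t-1-k}v_k$, using any allowed Hessians at negative times, and put $V(z)=\sum_kv_kz^k$. Unrolling gives $\langle v_0,e_t\rangle=\sum_{j<t}\langle(\beta*v)_j,w_{t-1-j}\rangle$. Hence, given the Hessians, Parseval's identity yields

$$
\mathbb E\langle v_0,e_t\rangle^2=\sum_{j<t}\|(\beta*v)_j\|^2\le\int S\,\|V\|^2 . \tag{2}
$$

The noise should therefore be weak at the frequencies of the path $(v_k)$. For i.i.d. data these frequencies lie near zero. The following baseline is the counterpart, in our metric, of the bounds of Choquette-Choo et al. (2024).

**Proposition 2.1.** *For i.i.d. Hessians and $0<\nu\le\eta\lambda_{\min}(\mathbb EH_t)$, we have $\mathcal W(\beta^\nu)\le8\Gamma_\nu^2$. If $H_t=\mu I$, every admissible $\beta$ has $\mathcal E(\beta)\ge\Gamma_{\eta\mu}^2$.*

If the Hessian rotates, the path can instead be a spiral $v_k=\zeta^k$ in the complex plane, for any $\zeta$ with $|\zeta-c|\le r$. The interval $[1-\eta L,1-\eta\mu]$ of contraction factors becomes a disc. A long-lived spiral can have any frequency up to about $\eta\sqrt{\mu L}$, and privacy prevents the noise from being weak at all of them.

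### 2.2 Optimal Error under Arbitrary Data Order

Let $a_0\in(c,1)$ solve $c(1-a_0)^2=a_0\eta^2\mu L$. Then $\eta\sqrt{\mu L}\le1-a_0\le\eta\sqrt{2\mu L}$ (§A). Define

$$R=\frac{\kappa-1}{2\sqrt{\kappa(2-\eta\mu)(2-\eta L)}} .$$

**Theorem 2.2.** *We have*

$$\max\{R,\Gamma_{\eta\mu}^2\}\le\inf_\beta\mathcal W_{\rm ord}(\beta)\le\big(\sqrt R+\Gamma_{\eta\mu}\big)^2 .$$

*The upper bound holds at every step for the spectrum given by*

$$\frac1S=\frac1{|1-a_0z|}+\frac{\sqrt R\,(1-a_0^2)}{|1-a_0z|^2}. \tag{3}$$

*The lower bound $R$ already holds for ridge regression in dimension $6$, and every admissible $\beta$ has $\mathcal E_{\rm ord}(\beta)\ge R/6$.*

The proof is in §B. The two bounds are always within a factor of $4$. Their ratio tends to $1$ as $\kappa\to\infty$ with $\eta L$ fixed, and also as $\eta\to0$ with $\kappa$ fixed.

**The effective dimension survives:** The upper bound holds in every direction. For any test covariance $M$, it gives $\mathbb E\|\theta_t-\bar\theta_t\|_M^2\le\sigma^2(\sqrt R+\Gamma_{\eta\mu})^2\,\mathrm{Tr}\,M$. The ambient dimension does not appear.

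**One-step cancellation becomes competitive:** The second term of (3) corresponds to $\beta=(1,-a_0,0,\ldots)$. This is a damped form of anti-PGD (Orvieto et al., 2022), and Kalinin et al. (2026) use such noise to save memory. It is polynomially suboptimal on i.i.d. data. Under arbitrary order its error is at most $1/(\eta\sqrt{\mu L})$, which is optimal up to a constant when $\eta L$ is constant.

Data order also affects the population loss, even when that loss is perfectly conditioned.

**Corollary 2.3.** *For every admissible $\beta$, there is a stream $f_t(\theta)=\frac12\langle\xi_t,\theta\rangle^2+\frac\mu2\|\theta\|^2$ in $\mathbb R^2$ with long-run average $F(\theta)=\frac{\bar\lambda}2\|\theta\|^2$, where $\bar\lambda\ge L/8$, such that*

$$\liminf_t\mathbb EF(\theta_t)\ge\bar\lambda\sigma^2R/(4\pi).$$

*If the $\xi_t$ are instead drawn i.i.d. from their long-run distribution, then $\beta^\nu$ with $\nu=\eta L/8$ gives $\limsup_t\mathbb EF(\theta_t)\le8\bar\lambda\sigma^2\Gamma_\nu^2$.*

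The ratio of these two bounds is unbounded as $\mu\to0$.

## 3 Asymptotic Error for General Strongly Convex Functions

### 3.1 The Exact Worst Case and the Optimal Noise

For $a\in[a_0,1)$, define

$$
\Delta(a)=\int\Big|\frac{B(z)-B(a)}{z-a}\Big|^2,\qquad
N(a)=B(a)^2+\Big(\frac ac-a^2\Big)\Delta(a),\qquad
m(a)=\frac{a\eta^2\mu L-c(1-a)^2}{a-c}.
$$

Here $m(a_0)=0$, and $m(a)>0$ for $a>a_0$. In function theory, $\Delta$ is called a local Dirichlet integral (Richter and Sundberg, 1991).

**Theorem 3.1.** *For every admissible $\beta$,*

$$\mathcal E_{\rm ad}(\beta)=\gamma^2(\beta)\inf_{a_0<a<1}\frac{N(a)}{m(a)} .$$

*Ridge regression with adaptively chosen covariates approaches this value as $d\to\infty$.*

*Proof sketch.* Add the prediction of the discounted future noise to the current error. This is a variant of the virtual iterates of Mania et al. (2017) and Koloskova et al. (2023). The prediction has variance $\Delta(a)$, and the squared norm of the sum satisfies an exact recursion with two nonnegative slack terms. A suitable stream makes both terms negligible. The full proof is in §C.1. ∎

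Thus correlation has a cost: the released iterates reveal part of the future noise, and the stream can turn the error toward it. Independent noise has $\Delta=0$, and the optimal $a=1-\eta\mu$ gives the value in Table 1.

**Theorem 3.2.** *The infimum of $\mathcal E_{\rm ad}$ over all admissible $\beta$ equals its infimum over the spectra*

$$S=|1-(1-\nu)z|+\tau,\qquad0<\tau<\nu<1 .$$

This is the spectrum of $\nu$-DP-FTRL noise plus independent noise of variance $\tau$. The reduction is exact for all $\eta,\mu,L$ in our setting.

### 3.2 One Function Is Nearly the Worst Case

Write $\theta=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and define

$$
F_{\rm cone}(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}2\,\mathrm{dist}(\theta,\mathcal C)^2,\qquad\mathcal C=\{(s,y):s\ge\sqrt\kappa\,\|y\|\}.
$$

Let $K=(\kappa+1)^2/(4\kappa)$ be the Kantorovich constant.

**Theorem 3.3.** *With $\nu=\eta(L+\mu)/2$,*

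$$K\Gamma_\nu^2\le\inf_\beta\mathcal E_{\rm fix}(\beta)\le\inf_\beta\mathcal E_{\rm ad}(\beta)\le\mathcal E_{\rm ad}(\beta^\nu)\le K\Gamma_\nu(\Gamma_\nu+1).$$

*The lower bound uses $F_{\rm cone}$ for every $\beta$, with $d\to\infty$. Moreover, $\beta^\nu$ satisfies $\mathbb E\|\theta_t-\bar\theta_t\|^2\le14K\Gamma_\nu^2\sigma^2d$ at every step of every adaptive stream.*

The two ends differ by a factor of at most $2$. This factor tends to $1$ as $\eta L\to0$, uniformly in $\kappa$.

**Comparison with independent noise:** Correlation reduces the worst-case error by a factor of order $1/(\eta L\log^2\frac2{\eta L})$. At $\eta=1/L$, independent noise has error $\kappa^2/(2\kappa-1)\le2K$, so no correlation gains more than a factor of $2$. At that learning rate, the tuning $\nu\le\eta\mu$ suggested by linear regression is *worse* than independent noise on $F_{\rm cone}$, by a factor $\Omega(\log\kappa)$.

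**The extra error is a bias:** The noise pushes the iterate along the axis of the cone. This is an instance of the drift toward flat regions described by Orvieto et al. (2022). The displacement accounts for a fraction $1-1/K$ of the error, so averaging the iterates does not remove it. To leading order, the training loss equals that of a quadratic with curvature $(L+\mu)/2$ and gives no sign of the bias.

### 3.3 A Lower Bound for All Algorithms with Private Queries

Let $f_t=\ell_t+\frac\mu2\|\cdot\|^2$, where $\ell_t$ is convex, $(L-\mu)$-smooth and $G$-Lipschitz. Take $\bar\theta_0=0$.

A *private-query algorithm* chooses $\theta_t$ from its past observations and then observes $\nabla f_t(\theta_t)$ exactly. We require only that the sequence of query points is $\rho$-zCDP. Its final estimate $\hat\theta_T$ need not be private. This covers non-Toeplitz and non-Gaussian noise, momentum, and arbitrary post-processing.

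**Theorem 3.4.** *Suppose $\kappa\ge4$, $d\ge\max\{64\rho,\,4\log\frac6{\eta\mu}\}$, $\eta L\sqrt{d/\rho}\le1$, and $T\ge2/(\eta\mu)$. For every private-query algorithm, there is a stream fixed in advance on which*

$$\mathbb E\|\hat\theta_T-\bar\theta_T\|^2\ge c_0\,\kappa\,\sigma^2d,$$

*where $c_0>0$ is an absolute constant.*

By Theorem 3.3, $\nu$-DP-FTRL is optimal in this class up to a factor $O(\log^2\frac2{\eta L})$. The closest earlier work is that of Menart and Nikolov (2025). They bound the query complexity of nonsmooth optimization when each minibatch response is private.

## 4 Conclusion

The benefit of correlated noise depends on how the curvature changes. Random order, arbitrary order, and non-quadratic or adaptive losses lead to errors of order $\mathrm{polylog}\,\kappa$, $\sqrt\kappa$, and $\kappa$. The appropriate damping moves from $\eta\mu$ to $\eta\sqrt{\mu L}$ to $\eta L$.

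Apart from Corollary 2.3, our results concern distances between iterates. The lower bounds with sharp constants concern the unclipped recursion, while Theorem 3.4 holds for Lipschitz data terms. We do not know the exact value of $\mathcal E_{\rm fix}(\beta)$ for general $\beta$.

## References

- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- C. Choquette-Choo, K. Dvijotham, K. Pillutla, A. Ganesh, T. Steinke, A. Thakurta. Correlated noise provably beats independent noise for differentially private learning. ICLR, 2024. arXiv:2310.06771.
- S. Denisov et al. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.
- I. Evron et al. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- X. Gu et al. Correlating cross-iteration noise for DP-SGD using model curvature. arXiv:2510.05416, 2025.
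- S. Gupta, R. Viswanadha. MOMENT-DP: momentum aware evaluation of correlated noise for differentially private training. arXiv:2611.11457, 2026.
- P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
- N. Kalinin, R. McKenna, R. Pagh, C. Lampert. DP-λCGD: efficient noise correlation for differentially private model training. arXiv:2601.22334, 2026.
- A. Koloskova et al. Gradient descent with linearly correlated noise: theory and applications to differential privacy. NeurIPS, 2023.
- J. Le Ny, G. Pappas. Differentially private filtering. IEEE Trans. Automatic Control, 2014.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
- H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.
- A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. J. Math. Systems, Estimation and Control, 1993.
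- M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- A. Orvieto et al. Anticorrelated noise injection for improved generalization. ICML, 2022.
- I. Petersen, M. James, P. Dupuis. Minimax optimal control of stochastic uncertain systems with relative entropy constraints. IEEE Trans. Automatic Control, 2000.
- S. Richter, C. Sundberg. A formula for the local Dirichlet integral. Michigan Math. J., 1991.

# Appendix

## A The Geometry of One Gradient Step

We use throughout that $c+r=1-\eta\mu$, that $0<r\le\min\{c,1-c\}$, and that $(1-c)^2-r^2=\eta^2\mu L$.

**Lemma A.1.**

*(a) If $e=\theta-\bar\theta$ and $x=e-\eta(\nabla f_t(\theta)-\nabla f_t(\bar\theta))$, then $\|x-ce\|\le r\|e\|$.*

*(b) If $\|x-ce\|\le r\|e\|$, then $x=(I-\eta(\mu I+\xi\xi^\top))e$ for some $\xi$ with $\|\xi\|^2\le L-\mu$.*

*(c) For $a\in[a_0,1]$ and all vectors $x,e,p$,*

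$$
\begin{aligned}
\|x+p\|^2-\|e+ap\|^2+m(a)\|e\|^2
={}&\Big(\frac ac-a^2\Big)\|p\|^2-\frac a{a-c}\big(r^2\|e\|^2-\|x-ce\|^2\big)\\
&-\frac c{a-c}\Big\|x-ae-\frac{a-c}c\,p\Big\|^2 .
\end{aligned}\tag{4}
$$

*Proof.* Part (a) is the standard fact that $\theta\mapsto\nabla f_t(\theta)-\frac{L+\mu}2\theta$ is $\frac{L-\mu}2$-Lipschitz.

For (b), put $g=(c+r)e-x$. The hypothesis says $\|g\|^2\le2r\langle g,e\rangle$. Take $\xi=0$ if $g=0$, and $\eta\xi\xi^\top=gg^\top/\langle g,e\rangle$ otherwise.

For (c), compare the coefficients of the six inner products. ∎

The definition of $a_0$ gives

$$\tfrac c{a_0}(1-a_0)^2=\eta^2\mu L,\qquad\tfrac c{a_0}(1+a_0)^2=(2-\eta\mu)(2-\eta L),\qquad\big(1-\tfrac c{a_0}\big)(1-a_0c)=r^2 .$$

Since $1-a_0c\ge r$, the third identity gives $1-c/a_0\le r\le\frac12$. With the first identity, this proves the bounds on $1-a_0$ in §2.2. Multiplying the first two identities, we also obtain

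$$\frac c{a_0}(1-a_0^2)=\frac rR,\qquad\text{and hence}\qquad\frac{a_0-c}c\le\frac{ra_0}{c}= R(1-a_0^2). \tag{5}$$

## B Proofs for Quadratic Objectives

The lower bounds use the Cauchy–Schwarz step of Le Ny and Pappas (2014) and Choquette-Choo et al. (2024). For any function $h\ge0$,

$$\gamma^2(\beta)\int Sh\ge\Big(\int\sqrt h\Big)^2. \tag{6}$$

### B.1 Proof of Proposition 2.1

For the lower bound, take $h=|1-(1-\eta\mu)z|^{-2}$ in (6) and let $t\to\infty$ in (2).

For the upper bound, extend the Hessians i.i.d. to negative times. Write $v_{k+1}=\bar Qv_k+\epsilon_{k+1}$, where $\bar Q=\mathbb EQ_t$. The $\epsilon_k$ are martingale differences. Since $0\preceq Q_t\preceq I$,

$$\sum_k\mathbb E\|\epsilon_{k+1}\|^2\le\sum_k\mathbb E\|v_k-v_{k+1}\|^2\le\sum_k\mathbb E\big(\|v_k\|^2-\|v_{k+1}\|^2\big)=1 .$$

Now $V=(I-z\bar Q)^{-1}(v_0+\sum_k\epsilon_kz^k)$. Each eigenvalue $q$ of $\bar Q$ lies in $[0,1-\nu]$, so

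$$|1-(1-\nu)z|\le|1-qz|+(1-q)\le2|1-qz|.$$

Thus $\mathbb E\|V\|^2\le8|1-(1-\nu)z|^{-2}$, and (2) completes the proof. ∎

### B.2 Proof of the Upper Bound in Theorem 2.2

Apply (4) with $a=a_0$, $p=0$, $e=v_k$ and $x=v_{k+1}$. Summing over $k$ and using (5),

$$\sum_k\|v_{k+1}-a_0v_k\|^2\le\frac{a_0-c}c\le R(1-a_0^2).$$

Therefore $(1-a_0z)V=v_0+Y$, where $Y(0)=0$ and $\int\|Y\|^2\le R(1-a_0^2)$.

Put $u=|1-a_0z|$ and $\tau=\sqrt R(1-a_0^2)$, so that (3) reads $1/S=1/u+\tau/u^2$. By Cauchy–Schwarz at each frequency,

$$\|V\|^2\le\Big(\frac1u+\frac{\|Y\|}u\Big)^2\le\Big(\frac1u+\frac\tau{u^2}\Big)\Big(\frac1u+\frac{\|Y\|^2}\tau\Big).$$

We have $\int u^{-2}=1/(1-a_0^2)$ and $\int u^{-1}=\Gamma_{1-a_0}\le\Gamma_{\eta\mu}$. So both $\int S\|V\|^2$ and $\int1/S$ are at most $\Gamma_{\eta\mu}+\sqrt R$. The claim follows from (2). ∎

For $\beta=(1,-a_0,0,\ldots)$, the same decomposition bounds the error by

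$$\frac{1+\int\|Y\|^2}{1-a_0^2}\le\frac{a_0}{c(1-a_0^2)}=\frac Rr\le\frac1{\eta\sqrt{\mu L}}.$$

### B.3 Proof of the Lower Bound in Theorem 2.2

Proposition 2.1 gives the bound $\Gamma_{\eta\mu}^2$. For the bound $R$ we use slowly rotating covariates, a device also used in lower bounds on forgetting (Evron et al., 2022).

**Part 1: The decay rate.** Let $\zeta=c+re^{i\chi}$, where $\chi\in(0,\pi/2)$ and $\cos\chi=2cr/(1-c^2-r^2)$. Then

$$\frac{\operatorname{Im}\zeta}{1-|\zeta|^2}=\frac r{\sqrt{(1-(c+r)^2)(1-(c-r)^2)}}=R .$$

Write $\zeta=\lambda e^{i\psi}$. Then $\lambda<1$, $0<\psi<\pi/2$, and $\sin\psi\ge R(1-\lambda^2)$.

**Part 2: The frequencies.** Define the even continuous function $\Phi(\phi)=\int S\,|1-\lambda e^{-i\phi}z|^{-2}$. Let $P_\lambda=(1-\lambda^2)/|1-\lambda z|^2$ be the Poisson kernel. For any density $\varrho$ on the circle, (6) and Jensen's inequality give

$$\gamma^2(\beta)\int\Phi\varrho=\frac{\gamma^2(\beta)\int S\,(P_\lambda*\varrho)}{1-\lambda^2}\ge\frac{(\int\sqrt{P_\lambda*\varrho})^2}{1-\lambda^2}\ge\frac{(\int\sqrt\varrho)^2}{1-\lambda^2}. \tag{7}$$

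Choose $b\in(0,1)$ with $2b/(1+b^2)=\cos\psi$, and take $\varrho\propto|1-bz|^{-4}$. Expanding $(1-bz)^{-2}$ gives

$$\int|1-bz|^{-4}=\frac{1+b^2}{(1-b^2)^3},\qquad\int\frac{\cos\omega}{|1-bz|^4}=\frac{2b}{(1-b^2)^3}.$$

Hence $\int\varrho\cos\omega=\cos\psi$ and $(\int\sqrt\varrho)^2=(1-b^2)/(1+b^2)=\sin\psi$.

Apply Carathéodory's theorem to the planar curve $(\cos\phi,\Phi(\phi))$. It gives three angles $\phi_j$ and probability weights $\alpha_j$ with

$$\sum_j\alpha_j\cos\phi_j=\cos\psi,\qquad\gamma^2(\beta)\sum_j\alpha_j\Phi(\phi_j)\ge R .$$

**Part 3: The stream.** Let $U$ rotate the three coordinate planes of $\mathbb R^6$ by the angles $\phi_j$. Let $v$ have squared norm $\alpha_j$ in plane $j$. Then $\langle v,Uv\rangle=\cos\psi$, so $\|\lambda Uv-cv\|=|\zeta-c|=r$.

Lemma A.1(b) gives $Q=I-\eta(\mu I+\xi\xi^\top)$ with $Qv=\lambda Uv$. Use the covariates $\xi_t=U^{-t}\xi$, so that $Q_t=U^{-t}QU^t$.

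In (2), the choice $v_0=U^{1-t}v$ gives $v_k=\lambda^kU^{k+1-t}v$. The norms $\|(\beta*v)_j\|$ do not depend on $t$. The variance in (2) therefore converges to

$$\int S\,\|(I-\lambda zU)^{-1}v\|^2=\sum_j\alpha_j\Phi(\phi_j).$$

This proves $\mathcal W(\beta)\ge R$ and $\mathcal E(\beta)\ge R/6$. ∎

### B.4 Proof of Corollary 2.3

In (7), take $\varrho$ uniform on $\psi/2\le|\phi|\le\psi$. Then $(\int\sqrt\varrho)^2=\psi/(2\pi)$, so some $\phi\in[\psi/2,\psi]$ has $\gamma^2(\beta)\Phi(\phi)\ge R/(2\pi)$.

Since $|\lambda e^{i\phi}-c|\le r$, Part 3 applies in a single plane and gives $\liminf_t\mathbb E\|\theta_t\|^2\ge\sigma^2R/(2\pi)$. With $q=c+r$, the construction in Lemma A.1(b) has

$$\eta\|\xi\|^2=\frac{(q-\lambda)^2+4q\lambda\sin^2(\phi/2)}{q-\lambda\cos\phi}.$$

At $\phi=\psi$ this equals $2r$. On $[\psi/2,\psi]$, the numerator is at least a quarter of its value at $\psi$, and the denominator is no larger. So $\|\xi\|^2\ge(L-\mu)/4$.

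The time average of $\xi_t\xi_t^\top$ is $\|\xi\|^2I/2$, which gives $\bar\lambda\ge L/8$. Proposition 2.1 gives the i.i.d. bound. ∎

## C Proofs for General Strongly Convex Functions

By Lemma A.1(a), every stream satisfies

$$e_{t+1}=x_t+n_t,\qquad\|x_t-ce_t\|\le r\|e_t\|, \tag{8}$$

where $x_t$ is determined before $w_t$ is drawn.

Conversely, an adaptive stream can recover $w_0,\ldots,w_{t-1}$ from the iterates, since $\beta_0\ne0$. By Lemma A.1(b), it can realize any such rule with ridge losses.

We also use a consequence of the Gaussian Poincaré inequality. If $X$ is Gaussian with any mean and covariance at most $CI$, then

$$\mathbb E\big(\|X\|-(\mathbb E\|X\|^2)^{1/2}\big)^2\le2\operatorname{Var}\|X\|\le2C. \tag{9}$$

### C.1 Proof of Theorem 3.1

**Part 1: Upper bound.** Let $\alpha_k=\sum_{j\ge0}a^j\beta_{k+1+j}$. These are the coefficients of $(B(z)-B(a))/(z-a)$. Set $p_t=\sum_{k\le t}\alpha_kw_{t-k}$ and $p_{-1}=0$. Then $\mathbb E\|p_t\|^2/d$ increases to $\Delta(a)$.

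Comparing coefficients gives $n_t+ap_t=p_{t-1}+B(a)w_t$. So the potential $\Psi_t=\mathbb E\|e_t+ap_{t-1}\|^2/d$ satisfies

$$\Psi_{t+1}=\mathbb E\|x_t+p_{t-1}\|^2/d+B(a)^2. \tag{10}$$

Combining (4), (8) and (10),

$$\Psi_{t+1}-\Psi_t+m(a)\,\mathbb E\|e_t\|^2/d\le N(a). \tag{11}$$

Since $\Psi_0=0$ and $\Psi_T\ge0$, summing over $t<T$ proves the upper bound. If $\beta$ decays geometrically, this argument also works at $a=1$.

**Part 2: An ideal process.** For $a\in[a_0,1)$, define

$$\hat e_0=0,\qquad\hat x_t=a\hat e_t+\frac{a-c}cp_{t-1},\qquad\hat e_{t+1}=\hat x_t+n_t .$$

These are linear filters of $w$. Their coefficients lie in $\ell^2$ and depend continuously on $a$ in that norm. Hence the limits

$$M(a)=\lim_t\frac{\mathbb E\|\hat e_t\|^2}d,\qquad\delta(a)=\lim_t\frac{r^2\mathbb E\|\hat e_t\|^2-\mathbb E\|\hat x_t-c\hat e_t\|^2}d$$

exist and are continuous in $a$. For this process the potential converges, and the last square in (4) vanishes. So (4) and (10) give

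$$m(a)M(a)+\frac a{a-c}\,\delta(a)=N(a). \tag{12}$$

**Part 3: Realizing the ideal process.** Suppose $\delta(a)\ge0$. Choose a fixed vector $h$ with $\|h\|^2=d\,\delta(a)/(\eta^2\mu L)$, and set

$$e_t^*=\hat e_t+h,\qquad u_t^*=\hat x_t+h-ce_t^* .$$

Then $e^*_{t+1}=ce_t^*+u_t^*+n_t$. By the choice of $h$, we have $\mathbb E\|u_t^*\|^2-r^2\mathbb E\|e_t^*\|^2\to0$.

Let $\epsilon_t=(\|u_t^*\|-r\|e_t^*\|)_+$. By (9), $\limsup_t\mathbb E\epsilon_t^2$ is bounded independently of $d$.

The actual stream chooses $x_t=ce_t+u_t$, where $u_t$ is the projection of $u_t^*$ onto the ball of radius $r\|e_t\|$ about the origin. Then $\|u_t-u_t^*\|\le\epsilon_t+r\|e_t-e_t^*\|$, so

$$\|e_{t+1}-e^*_{t+1}\|\le(1-\eta\mu)\|e_t-e_t^*\|+\epsilon_t .$$

Thus $\limsup_t\mathbb E\|e_t-e_t^*\|^2$ is also bounded independently of $d$. Letting $d\to\infty$ gives

$$\frac{\mathcal E_{\rm ad}(\beta)}{\gamma^2(\beta)}\ge M(a)+\frac{\delta(a)}{\eta^2\mu L}. \tag{13}$$

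**Part 4: Choosing $a$.** Since $m(a_0)=0$ and $N(a_0)>0$, equation (12) gives $\delta(a_0)>0$.

If $\delta$ vanishes at some $a\in(a_0,1)$, the right side of (13) equals $N(a)/m(a)$ there, and we are done.

Otherwise $\delta>0$ on the whole interval. Rewrite (12) as

$$\frac{N(a)}{m(a)}=M(a)+\frac{\delta(a)}{\vartheta(a)\,\eta^2\mu L},\qquad\vartheta(a)=1-\frac{c(1-a)^2}{a\eta^2\mu L}\le1 .$$

The right side of (13) is then at least $\vartheta(a)\inf(N/m)$. Letting $a\to1$ completes the proof. ∎

### C.2 Proof of Theorem 3.2

The infima over $a$ and $\beta$ commute. It suffices to show that, for each fixed $a\in(a_0,1)$, a spectrum of the stated form minimizes $\gamma^2(\beta)N(a)$.

Let $P=P_a$ be the Poisson kernel. Define $\mathrm{AM}(S)=\int PS$ and $\mathrm{GM}(S)=\exp\int P\log S$.

Since $B$ and $1/B$ lie in the Hardy space $H^2$, the function $B$ is outer. Hence $B(a)^2=\mathrm{GM}(S)$. The Poisson formula $\int PB=B(a)$ gives $(1-a^2)\Delta(a)=\mathrm{AM}(S)-\mathrm{GM}(S)$. Therefore

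$$N(a)=\frac{\mathrm{AM}(S)-q\,\mathrm{GM}(S)}{1-q},\qquad q=1-\frac{1-a^2}{a/c-a^2}\in(0,1).$$

For $y\ge0$, let $S_y=y+\sqrt{y^2+1/P}$, so that $S_y(S_y-2y)=1/P$. The continuous function $q\,\mathrm{GM}(S_y)-2y$ is positive at $y=0$ and negative for large $y$. Fix a root $y>0$.

The AM–GM inequality gives $q\,\mathrm{GM}(S)=2y\,\mathrm{GM}(S/S_y)\le2y\,\mathrm{AM}(S/S_y)$. Thus

$$\mathrm{AM}(S)-q\,\mathrm{GM}(S)\ge\int PS\Big(1-\frac{2y}{S_y}\Big)=\int\frac S{S_y^2}.$$

By (6), $(1-q)\gamma^2(\beta)N(a)\ge(\int1/S_y)^2$. Equality holds whenever $S$ is proportional to $S_y$.

Finally, $y^2+1/P$ is a positive, decreasing affine function of $\cos\omega$. It therefore equals $C^2|1-(1-\nu)z|^2$ for some $C>0$ and $\nu\in(0,1)$. Evaluating at $z=1$ shows $C\nu>y$. So $S_y/C$ has the stated form, with $\tau=y/C$. ∎

### C.3 Proof of Theorem 3.3

**Upper bound.** Here $\nu=1-c$ and $B(z)=\sqrt{1-cz}$. Take $a=1$. Then $B(1)^2=1-c$, $m(1)=(1-c)/K$, and

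$$\frac{B(z)-B(1)}{z-1}=\frac{-c}{B(z)+B(1)} .$$

Since $\operatorname{Re}B>0$, we have $|B+B(1)|\ge|B|$, and so $\Delta(1)\le c^2\Gamma_\nu$. It follows that

$$N(1)/m(1)=K\big(1+\Delta(1)/c\big)\le K(1+\Gamma_\nu).$$

Multiplying by $\gamma^2=\Gamma_\nu$ proves the bound on $\mathcal E_{\rm ad}(\beta^\nu)$.

For the bound at every step, insert $\mathbb E\|e_t\|^2/d\ge\Psi_t/2-\Delta$ into (11). Since $m\le1$, induction gives $\Psi_t\le2\Delta+2N/m$. Hence

$$\mathbb E\|e_t\|^2/d\le2\Psi_t+2\Delta\le6\Delta+4N/m\le14K\Gamma_\nu .$$

**Lower bound.** Write $F=F_{\rm cone}$. Its gradient is $\mu\theta+(L-\mu)(\theta-\Pi_{\mathcal C}\theta)$, so $F$ is $\mu$-strongly convex and $L$-smooth. Start at the origin. Then $\bar\theta_t=0$, and positive homogeneity gives $e_{t+1}=e_t-\eta\nabla F(e_t)+n_t$.

Define

$$M=\int\frac S{|1-cz|^2},\qquad b=\sqrt{(d-1)M},\qquad s_*=\frac{(\kappa-1)b}{2\sqrt\kappa}.$$

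Suppose $\|y\|=b$. The projection of $(s_*,y)$ onto $\mathcal C$ is $(\sqrt\kappa\,b/2,\;y/2)$, because the residual $(-b/(2\sqrt\kappa),\;y/2)$ is an outward normal at that boundary point. Therefore

$$\eta\nabla F(s_*,y)=\big(0,(1-c)y\big)\qquad\text{whenever }\|y\|=b. \tag{14}$$

Split the noise as $n_t=(n_t^s,n_t^y)$. Let $y_0=0$ and $y_{t+1}=cy_t+n_t^y$, and put $e_t^*=(s_*,y_t)$. Then $\mathbb E\|y_t\|^2\to b^2$.

Both sides of (14) are $1$-Lipschitz in $y$, and a gradient step is a $(1-\eta\mu)$-contraction. Thus

$$\|e_{t+1}-e_{t+1}^*\|\le(1-\eta\mu)\|e_t-e_t^*\|+2\big|\|y_t\|-b\big|+|n_t^s| .$$

By (9), $\limsup_t\mathbb E\|e_t-e_t^*\|^2$ is bounded independently of $d$. Also $\mathbb E\|e_t^*\|^2\to s_*^2+b^2=Kb^2$. Letting $d\to\infty$ and applying (6),

$$\mathcal E_{\rm fix}(\beta)\ge K\gamma^2(\beta)M\ge K\Gamma_{1-c}^2 .\qquad∎$$

The remarks in §3.2 follow from this calculation. Since $M\ge\beta_0^2$, the error of $\beta^{\nu'}$ on the cone is at least $K\Gamma_{\nu'}$ for every $\nu'$, in the limit of large $d$. The bias is $(s_*,0)$, with $s_*^2=(K-1)b^2$. Finally, (14) and Euler's identity give $F(s_*,y)=(L+\mu)b^2/4$ when $\|y\|=b$.

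## D Proof of Theorem 3.4

We build two streams that differ only in a thin tube around the non-private trajectory. Privacy keeps the queries out of the tube.

**Part 1: The losses.** Write $\theta=(s,y)$, and set

$$k=\big\lfloor\sqrt{d/\rho}\,/8\big\rfloor,\qquad n=\lceil1/(\eta\mu)\rceil,\qquad b=\eta Gk/8,\qquad D=b\sqrt\kappa/2 .$$

The hypotheses give $k\ge\max\{1,\sqrt{d/\rho}/16\}$, $\eta Lk\le1/8$, $D\ge b$, and $T-n\ge k$.

Draw $U_0,U_1,\ldots$ independently and uniformly from the unit ball of $\mathbb R^{d-1}$. Define the centers

$$y_0=0,\qquad y_{t+1}=(1-\eta\mu)y_t+\tfrac{\eta G}2U_{\lfloor t/k\rfloor}.$$

Let $\varphi_0(x)$ equal $\|x\|^2/2$ on the unit ball and $\|x\|-1/2$ outside it. Let $\chi(x)=x_1(1-\|x\|^2)_+^2/8$.

For $u=\|x\|<1$, direct differentiation gives $\|\nabla^2\chi\|\le(12u(1-u^2)+8u^3)/8\le1$. Both $\chi$ and $\nabla\chi$ vanish for $u\ge1$. So the functions $\varphi_\pm=\varphi_0\pm\chi$ are convex, $2$-smooth and $2$-Lipschitz.

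For $T-n\le t<T$, define

$$\ell_t^\pm(s,y)=\mu D^2\,\varphi_\pm\Big(\frac sD,\frac{y-y_t}b\Big)-\frac G2\langle U_{\lfloor t/k\rfloor},y\rangle .$$

At earlier times, use $\varphi_0$ in place of $\varphi_\pm$. These losses are convex. Their smoothness is at most $2\mu D^2/b^2=L/2\le L-\mu$, and their Lipschitz constant is at most $Lb/2+G/2\le G$.

**Part 2: The non-private trajectories separate.** At $y=y_t$, the first term of $\ell_t^\pm$ has zero gradient in $y$. By induction, both non-private trajectories have second component $y_t$.

Their first components are zero until time $T-n$, and are negatives of each other afterwards. For the minus sign, $u_t=s_t/D$ obeys

$$u_{t+1}=u_t-\eta\mu\,g(u_t),\qquad g(u)=u+\partial_1\varphi_-(u,0).$$

Here $g(0)=-1/8$, and the slopes of $g$ lie in $[1,3]$. Since $3\eta\mu<1$, we get $u_t\ge0$ and $u_{t+1}\ge(1-3\eta\mu)u_t+\eta\mu/8$. So $u_T\ge(1-e^{-3})/24\ge1/26$, and

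$$\|\bar\theta_T^+-\bar\theta_T^-\|\ge D/13. \tag{15}$$

**Part 3: The queries miss the tube.** Run the algorithm on the plus stream. Fix $t\in[T-n,T)$, and let $j=\lfloor t/k\rfloor\ge1$. Let $A_t$ be the event that the second component of $\theta_t$ lies within distance $b$ of $y_t$.

The coefficient of $U_{j-1}$ in $y_t$ is at least $\frac{\eta Gk}2(1-2k\eta\mu)\ge2b$.

Now zero out the losses at times $(j-1)k,\ldots,t-1$. On this modified stream, $\theta_t$ and the other $U_i$ are jointly independent of $U_{j-1}$. Given them, $A_t$ confines $U_{j-1}$ to a ball of radius $1/2$. So $A_t$ has probability at most $2^{-(d-1)}$ on the modified stream.

At most $2k$ losses were changed. A $\rho$-zCDP mechanism is $(2k)^2\rho$-zCDP for groups of size $2k$ (Bun and Steinke, 2016). Given all the $U_i$, the Rényi divergence of order $2$ between the two laws of $\theta_t$ is therefore at most $8k^2\rho\le d/8$. By Cauchy–Schwarz, on the original stream,

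$$\mathbb P(A_t)\le\big(e^{d/8}\,2^{-(d-1)}\big)^{1/2}\le\sqrt2\,e^{-d/4}.$$

Since $n\le2/(\eta\mu)$, a union bound shows that with probability at least $1/2$ no $A_t$ occurs.

**Part 4: Combining the bounds.** Run the algorithm on both streams with the same $U_i$ and the same internal randomness. If no $A_t$ occurs, the two runs observe identical gradients and return the same estimate. By (15), their expected squared errors sum to at least $\frac14(D/13)^2$.

Some sign and some realization of the $U_i$ therefore give an expected squared error of at least $\frac18(D/13)^2$. Finally,

$$D^2\ge2^{-16}\kappa\,\eta^2G^2d/\rho=2^{-15}\kappa\,\sigma^2d .\qquad∎$$
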